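# Optimal dequantization under an unknown nonlinear transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the binary single-index model, each Gaussian covariate $x_i\in\mathbb R^p$ comes with one bit, whose law depends on $\langle x_i,\beta^*\rangle$ through an unknown link function. Several estimators behave on such data as they do in linear regression. We ask whether the data themselves can be turned into linear regression data. From $n$ one-bit samples, the task is to produce $m$ samples that are jointly close, in total variation, to the Gaussian linear model with the same $\beta^*$ and noise level $\sigma$. For $m=o(p)$ and every measurable link with a nonzero linear component, we find the sharp threshold for $\sigma$ as an explicit function of $\kappa=\lim n\log(n/m)/p<\infty$. For $\kappa>0$, a polynomial-time procedure attains the threshold without knowing the link. No procedure improves on it, even if it knows the link. For sign measurements, the critical noise variance is $\pi/2-1$ at $\kappa=0$ and decays like $\pi/(4\kappa)$. Hence $n\gg p/\log p$ signs yield linear measurements with arbitrarily small noise, although estimating $\beta^*$ requires order $p$ signs.

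## 1 Introduction

Let $X\sim\mathcal N(0,I_p)$, and let $Y\in\{-1,1\}$ satisfy
$$\mathbb P(Y=1\mid X)=\tfrac12+\tfrac12 f(\langle X,\beta^*\rangle),\tag{1.1}$$
where $\beta^*\in\mathbb S^{p-1}$ and the link $f:\mathbb R\to[-1,1]$ is measurable. Yi, Wang, Caramanis and Liu (2015) showed that, under a moment condition on the unknown $f$, one can estimate $\beta^*$ at the same rate as in the linear model
$$\tilde Y=\langle\tilde X,\beta^*\rangle+\sigma\varepsilon,\qquad (\tilde X,\varepsilon)\sim\mathcal N(0,I_{p+1}).\tag{1.2}$$

We compare the two models through their data. A *dequantizer* is a randomized map $\mathsf K$, not depending on $\beta^*$, that takes $n$ samples from (1.1) and returns $m$ samples meant to follow (1.2). It may change the covariates as well as the responses. Let $P_{f,\beta}$ and $Q_{\sigma,\beta}$ be the laws of one sample in the two models. The best possible error is the deficiency of Le Cam (1964),
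$$\delta(n,m):=\inf_{\mathsf K}\ \sup_{\beta\in\mathbb S^{p-1}}\mathrm{TV}\big(\mathsf KP_{f,\beta}^{\otimes n},\,Q_{\sigma,\beta}^{\otimes m}\big).$$
If $\delta(n,m)\to0$, every test, confidence set or estimator designed for (1.2) can be run on the output, and its error probabilities change by $o(1)$. How small can $\sigma$ be?

**Main contributions.** We define a critical noise level $\sigma_*(\kappa)$, where $\kappa=\lim n\log(n/m)/p$. It is obtained by applying the eigengap functional $\phi$ of Yi et al. to translates of the two label likelihoods. For $m=o(p)$ we prove the following.

* If $\sigma>\sigma_*(\kappa)$ and $\kappa>0$, a polynomial-time dequantizer has vanishing error without knowing $f$ (Theorem 3.5). At $\kappa=0$ it suffices that $m=o(n)$ and that three moments of $f$ are known (Theorem 3.4).
* If $\sigma<\sigma_*(\kappa)$, every dequantizer has error bounded away from zero. The error tends to one when $m\to\infty$ (Theorem 3.6).

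These results need no smoothness, monotonicity or margin assumption on $f$.

The dependence on $\kappa$ may be unexpected, since $\kappa<\infty$ forces $n=o(p)$, so that every estimator is asymptotically orthogonal to a uniformly drawn $\beta^*$. It arises as follows. A pilot estimate has correlation of order $\sqrt{n/p}$ with $\beta^*$. The $m$ most extreme pilot scores have size about $\sqrt{2\log(n/m)}$. For those samples the pilot shifts the law of $\langle x_i,\beta^*\rangle$ by a constant, and a label that contradicts the shift can locate $\langle x_i,\beta^*\rangle$ accurately. Our lower bound shows that no other use of the data does better.

**Related works.** Brillinger (1982) observed that least squares treats (1.1) as a linear model whose noise is uncorrelated with $X$, though not independent of it. Plan and Vershynin (2016) extended this to the generalized Lasso. Thrampoulidis, Abbasi and Hassibi (2015) showed that the asymptotic error of the Lasso equals its error in a surrogate linear model. After rescaling, the surrogate for $f=\operatorname{sign}$ has noise variance $\pi/2-1$. These results concern particular estimators. We show that, for $m=o(n)$, the surrogate can be realized in total variation. For odd links its noise level is optimal at $\kappa=0$, and it can in general be lowered when $\kappa>0$.

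Asymptotic equivalence of binary and Gaussian regression is known in settings where the parameter is consistently estimable (Grama and Nussbaum, 1998). Closer to our regime are the average-case reductions of Brennan and Bresler (2019, 2020) and Lou, Bresler and Pananjady (2024, 2025). The last of these maps a Gaussian source to generalized linear models, one sample at a time and at low signal-to-noise ratio. We go from a nonlinear model to the linear one, and determine the best attainable signal-to-noise ratio. Sample amplification (Axelrod et al., 2022) is another task in which simulating can be easier than learning; there, source and target are the same model.

Several ingredients of our proofs have earlier sources. Pairwise differencing is taken from Yi et al. Random rotations, and the view of a regression sample as a negatively spiked Gaussian plus a mean shift, appear in the work of Brennan and Bresler. Keeping the observations that surprise a pilot estimate is the idea of local case-control sampling (Fithian and Hastie, 2014). The lower bound combines a Gaussian decoupling as in Bauerschmidt and Bodineau (2019), the cavity method (Mézard, 1989), and the normality of typical projections (Sudakov, 1978; Diaconis and Freedman, 1984).

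## 2 Example models

We illustrate the results on the three models considered by Yi et al.

### 2.1 One-bit compressed sensing

Here $Y=\operatorname{sign}(\langle X,\beta^*\rangle+\sigma_0\varepsilon)$ with $\sigma_0\ge0$. This is (1.2) followed by a quantizer, so reaching $\sigma=\sigma_0$ would undo the quantizer completely.

### 2.2 Logistic regression

With zero intercept and labels flipped with probability $p_{\rm e}\in[0,1/2)$, the link is $f(z)=(1-2p_{\rm e})\tanh(z/2)$.

### 2.3 One-bit phase retrieval

Here $Y$ records whether $|\langle X,\beta^*\rangle|$ exceeds a threshold. Such data cannot distinguish $\beta^*$ from $-\beta^*$, so they cannot be dequantized. This model will appear as a target of simulation.

## 3 Main results

Throughout, $f$ and $\sigma>0$ are fixed, while $n,m,p$ vary along a sequence. We write $Z$ for a standard normal variable, $\Phi$ for its distribution function, and $\|\cdot\|$ for the Euclidean or operator norm. Positive constants $c,C$ do not depend on $n,m,p$. If a step of a procedure is undefined, the procedure returns an arbitrary output. This will have probability $o(1)$.

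### 3.1 The critical noise level

For a bounded function $g$, put
$$\mu_k(g)=\mathbb E[g(Z)Z^k],\qquad \phi(g)=\mu_1(g)^2-\mu_0(g)\mu_2(g)+\mu_0(g)^2,$$
and abbreviate $\mu_k=\mu_k(f)$. **We assume throughout that $\mu_1>0$.** The case $\mu_1<0$ is the same after replacing $(f,\beta^*)$ by $(f(-\,\cdot),-\beta^*)$. The correlation between $Y$ and $\langle X,\beta^*\rangle$ is
$$\lambda:=\mu_1\big/\sqrt{1-\mu_0^2}.$$

**Definition 3.1.** For $y=\pm1$ let $\ell_y=(1+yf)/2$. Define
$$\gamma_y(u):=\frac{\phi\big(\ell_y(u+\cdot)\big)}{\mu_0\big(\ell_y(u+\cdot)\big)^2},\qquad \Gamma(h):=\sup_{y=\pm1,\ |u|\le h}\gamma_y(u).$$
For $\kappa\in[0,\infty]$, the critical noise level is given by
$$\sigma_*^2(\kappa):=\frac1{\Gamma(\lambda\sqrt{2\kappa})}-1 .$$

To interpret this, let $\nu_{y,u,\tau}$ be the law with density proportional to $\ell_y(z)e^{-(z-u)^2/(2\tau)}$. It is the posterior of an $\mathcal N(u,\tau)$ variable that has received the label $y$. Directly from the definition,
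$$\operatorname{Var}(\nu_{y,u,1})=1-\gamma_y(u).\tag{3.1}$$
Since $\ell_y$ is bounded and does not vanish almost everywhere, dominated convergence gives the only regularity that we need:

**(F)** The normalizer $\mathbb E\,\ell_y(u+\sqrt\tau Z)$ is positive. The normalizer and all moments of $\nu_{y,u,\tau}$ are continuous in $(u,\tau)\in\mathbb R\times(0,\infty)$. On compact sets of $(u,\tau)$, these laws are uniformly sub-Gaussian.

Thus $\sigma_*$ is positive, continuous and nonincreasing on $[0,\infty)$. By the law of total variance, $\mathbb E\gamma_Y(0)=\lambda^2$. Hence $\sigma_*^2(0)\le\lambda^{-2}-1$, with equality for odd $f$. The right-hand side is the noise variance of the classical surrogate.

**Lemma 3.2.** (a) Let $r=\Phi'/(1-\Phi)$. For one-bit compressed sensing,
$$1+\sigma_*^2(\kappa)=(1+\sigma_0^2)\Big/\,r'\!\left(\frac{2\sqrt{\kappa/\pi}}{1+\sigma_0^2}\right).$$
This decreases from $\frac\pi2(1+\sigma_0^2)$ to $1+\sigma_0^2$. If $\sigma_0=0$, then $\sigma_*^2(\kappa)\sim\pi/(4\kappa)$ as $\kappa\to\infty$.

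(b) For logistic regression, $\sigma_*^2(\infty)\ge4$. Except for at most one value of $p_{\rm e}$, we have $\sigma_*(\kappa)<\sigma_*(0)$ for all $\kappa>0$.

The proof is in §4.1.

### 3.2 Dequantization by rotation

Given its response, a covariate in (1.2) has a shifted mean and a reduced variance along $\beta^*$. We obtain these two effects from separate samples.

For the mean, given a set $I$ of samples with average label $\bar y$, define
$$\operatorname{Lin}(I):=\frac{\sum_{i\in I}(y_i-\bar y)x_i}{\big(\sum_{i\in I}(y_i-\bar y)^2\big)^{1/2}} .$$
The weights have unit norm and are independent of the components of the $x_i$ orthogonal to $\beta^*$. Therefore
$$\operatorname{Lin}(I)=\xi\beta^*+g,\qquad \xi=\lambda\sqrt{|I|}+O_P(1),\tag{3.2}$$
where $g$ is standard Gaussian on $(\beta^*)^\perp$ and independent of $\xi$. The estimate for $\xi$ follows from Chebyshev's inequality for the sample means of $y_i$, $\langle x_i,\beta^*\rangle$ and their product.

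For the variance, we use differences $(x-x')/\sqrt2$ of covariates with equal labels. Stack $N$ such differences as the rows of a matrix $D$. Given also a vector $w$ and positive numbers $\hat\gamma,\hat\xi$, define $\operatorname{Rot}(D,w,\hat\gamma,\hat\xi)$ as follows. Draw $s\sim\mathcal N(0,I_m)$ and, independently, a uniformly random $m\times N$ matrix $U$ with orthonormal rows. Put $a=\sqrt{\hat\gamma}\,s/\hat\xi$, and return
$$y'=s/\sqrt{\hat\gamma},\qquad X'=(I_m-aa^\top)^{1/2}UD+aw^\top .$$

We use the following theorem of Diaconis and Freedman (1987).

**(DF)** For $k\le N-4$, the first $k$ coordinates of a uniform point on $\sqrt N\,\mathbb S^{N-1}$ are within $2(k+3)/(N-k-3)$ of $\mathcal N(0,I_k)$ in total variation.

**Lemma 3.3.** Let $\theta$ be a unit vector in a Euclidean space $E$. Suppose that $D$ has rows $\zeta_j\theta+g_j$ and that $w=\xi\theta+g_0$. Here $\zeta\in\mathbb R^N$ and $\xi$ are nonrandom, and $g_0,\dots,g_N$ are independent standard Gaussian vectors in $E\cap\theta^\perp$. Suppose that $\hat\gamma$ stays in a compact subset of $(0,1)$, and that
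$$\frac mN+\frac m{\hat\xi^2}+m\Big(\frac\xi{\hat\xi}-1\Big)^2+m\Big(\frac{\|\zeta\|^2}N-1+\hat\gamma\Big)^2\to0.\tag{3.3}$$
Then $(y',X')$ is within $o(1)$, in total variation, of $m$ independent samples from the linear model on $E$ with parameter $\theta$ and noise variance $1/\hat\gamma-1$.

*Proof.* The vector $y'$ has the correct law, and $\|a\|=o_P(1)$. When $\|a\|\le1$, the matrix $[(I_m-aa^\top)^{1/2}U,\ a]$ has orthonormal rows. So the part of $X'$ orthogonal to $\theta$ is standard Gaussian conditionally on $(s,U)$, and $(s,U)$ determines $(y',X'\theta)$.

It remains to compare the law of $X'\theta$ given $s$ with its target, $\mathcal N(\sqrt{\hat\gamma}s,(1-\hat\gamma)I_m)$. The vector $U\zeta$ is distributed as $m$ coordinates of a uniform point on $\|\zeta\|\,\mathbb S^{N-1}$. By (DF), the law of $X'\theta$ given $s$ is within $o(1)$ of
$$\mathcal N\big(\xi a,\ N^{-1}\|\zeta\|^2(I_m-aa^\top)\big).$$
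For $\|a\|\le1/2$, the Kullback–Leibler divergence of this law from the target is at most
$$C\big[\|s\|^2(\xi/\hat\xi-1)^2+m(\|\zeta\|^2/N-1+\hat\gamma)^2+\|a\|^4\big]=o_P(1).$$
Apply Pinsker's inequality and average over $s$. ∎

**Theorem 3.4.** If $m=o(n)$ and $\sigma\ge\sigma_*(0)$, then $\delta(n,m)\to0$, uniformly in $p$. The dequantizer depends on $f$ only through $\mu_0,\mu_1,\mu_2$.

*Proof.* Let $I$ be half of the samples, and put $w=\operatorname{Lin}(I)$ and $\hat\xi=\lambda\sqrt{|I|}$. Choose $y$ with $\gamma_y(0)=\Gamma(0)$, and put $\hat\gamma=\Gamma(0)$. With probability $1-o(1)$, the other half contains $N=\lfloor cn\rfloor$ disjoint pairs with label $y$. Form $D$ from their differences. By (3.1), $\|D\beta^*\|^2/N=1-\hat\gamma+O_P(n^{-1/2})$. Together with (3.2), this gives (3.3) in probability. Apply Lemma 3.3 conditionally on $(D\beta^*,\xi)$, and add noise of variance $\sigma^2-\sigma_*^2(0)$ to the responses. ∎

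### 3.3 Dequantization with an unknown link

Write $L=\log(n/m)$. We now work in the regime
$$m=o(p),\qquad nL/p\to\kappa\in(0,\infty).\tag{3.4}$$
Here $Le^L=nL/m\to\infty$. Consequently $L\to\infty$ and $n\sim\kappa p/L=o(p)$, and eventually $m/p\le e^{-L}$ and $L\le\log p$. Given any $m=o(p)$ and $\kappa\in(0,\infty)$, the least $n\ge m$ with $n\log(n/m)\ge\kappa p$ satisfies (3.4).

Algorithm 1 sorts the samples by label and pilot score. It finds the cell with the smallest variance along the hidden direction, and applies the rotation step to that cell.

> **Algorithm 1: Dequantization**
>
> **Input:** $\{(y_i,x_i)\}_{i=1}^n$, $m$, $\sigma$. Put $N=\lceil mL^6\rceil$ and $K=\lfloor\sqrt{2L-16\log L}\rfloor$. Split the samples into sets $I_1,\dots,I_4$ of size $\lfloor n/L\rfloor$ and a remainder $I_0$.
>
> 1. **Pilot.** Put $w_0=\operatorname{Lin}(I_0)$, $v=w_0/\|w_0\|$ and $\hat t=(1-p/\|w_0\|^2)^{1/2}$.
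> 2. **Projection.** For $i\notin I_0$, record $c_i=\langle x_i,v\rangle$ and replace $x_i$ by $x_i-c_iv$. Then put $w_1=\operatorname{Lin}(I_1)$, $w_2=\operatorname{Lin}(I_2)$ and $\hat\xi=(\|w_1\|^2-p)^{1/2}$.
> 3. **Cells.** For $y=\pm1$ and integers $-K\le k<K$, the cell $(y,k)$ consists of the samples with $y_i=y$ and $\lfloor c_i\rfloor=k$. Pair its first $2N$ members in $I_3$, and let $d_1,\dots,d_N$ be the differences divided by $\sqrt2$. Put
> $$\hat\gamma_{y,k}=\hat\xi^{-2}\Big(\|w_1\|^2-\frac1N\sum_{j}\langle d_j,w_1\rangle^2\Big).$$
> 4. **Rotation.** Let $\hat\gamma=\max_{y,k}\hat\gamma_{y,k}$. Form $D$ in the same way from the first $2N$ members in $I_4$ of a maximizing cell. Put $(y',X')=\operatorname{Rot}(D,w_2,\hat\gamma,\hat\xi)$.
> 5. **Lifting.** Draw independent $e_1,e_2\sim\mathcal N(0,I_m)$, and put
> $$\tilde X=X'+e_1v^\top,\qquad \tilde y=\hat t e_1+\sqrt{1-\hat t^2}\,y'+\sqrt{\sigma^2-(1-\hat t^2)(1/\hat\gamma-1)}\;e_2 .$$
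>
> **Output:** $(\tilde y,\tilde X)$.

**Theorem 3.5.** Assume (3.4) and $\sigma>\sigma_*(\kappa)$. Algorithm 1 runs in polynomial time, does not use $f$, and satisfies
$$\sup_{\beta^*\in\mathbb S^{p-1}}\mathrm{TV}\big(\operatorname{Law}(\tilde y,\tilde X),\,Q_{\sigma,\beta^*}^{\otimes m}\big)\to0 .$$

The proof is in §4.2.

### 3.4 Minimax lower bound

The infimum defining $\delta(n,m)$ allows dequantizers that know $f$ and have unlimited computing time. They face the same threshold.

**Theorem 3.6.** Let $m=o(p)$, and assume one of the following.

(a) $\limsup n\log(n/m)/p\le\kappa$ for some $\kappa\in[0,\infty)$, and $\sigma<\sigma_*(\kappa)$.

(b) $n=o(p)$, $\sup|f|<1$, and $\sigma<\sigma_*(\infty)$.

Then $\liminf\delta(n,m)\ge c$, where $c>0$ depends only on $f$, $\sigma$ and, in case (a), $\kappa$. If also $m\to\infty$, then $\delta(n,m)\to1$.

The proof is in §4.3. The price of a single linear measurement therefore has three possible orders.

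**Corollary 3.7.** Let $n_\eta(p)$ be the least $n$ with $\delta(n,1)\le\eta$. For every sufficiently small fixed $\eta>0$, as $p\to\infty$,
$$n_\eta(p)\asymp\begin{cases}1,&\sigma\ge\sigma_*(0),\\ p/\log p,&\sigma_*(\infty)<\sigma<\sigma_*(0),\\ p,&\sigma<\sigma_*(\infty)\ \text{ and }\ \sup|f|<1.\end{cases}$$

*Proof.* Theorems 3.4–3.6 give everything except the last upper bound. For that bound, normalize $\operatorname{Lin}$ of all the samples to a unit vector $v$, and draw a sample from $Q_{\sigma,v}$. The error is at most $\mathbb E\min\{1,\|v-\beta^*\|/(2\sigma)\}$. By (3.2), this is below $\eta$ when $n/p$ is a large constant. ∎

**Implications for example models.** Combining the theorems with Lemma 3.2 gives the following.

* *One-bit compressed sensing.* Let $m=o(p)$. If $n\log(n/m)=o(p)$, the noise variance cannot be brought below $\frac\pi2(1+\sigma_0^2)-1$. If $n\log(n/m)\gg p$, every $\sigma>\sigma_0$ is attainable after discarding surplus samples. For $\sigma_0=0$ and small $\sigma$, the threshold lies at
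$$n\log(n/m)=\big(1+o_\sigma(1)\big)\frac{\pi p}{4\sigma^2}.$$
* *Logistic regression.* Selection improves on the classical surrogate for all but at most one $p_{\rm e}$. However, if $p_{\rm e}>0$, even one sample with $\sigma^2<4$ costs order $p$ observations.
* *One-bit phase retrieval.* From $n\gg p/\log p$ noiseless signs, one can simulate any fixed number of samples from this model, or from (1.1) with any measurable link $g$. To do so, dequantize and draw labels with mean $g(\tilde y_j)$. The additional error per sample is at most $\frac12\mathbb E|g(Z+\sigma\varepsilon)-g(Z)|$, which tends to zero with $\sigma$.

We do not settle the boundary case $\sigma=\sigma_*(\kappa)$ for $\kappa>0$, or the regime $m\asymp p$. The lower bound concerns the whole sphere. A known sparsity constraint on $\beta^*$ can make dequantization easier.

## 4 Proofs

We first treat the examples, then Algorithm 1, and finally the lower bound.

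### 4.1 Proof of Lemma 3.2

Let $g_y(u)=\mathbb E\,\ell_y(u+Z)$. Differentiating the Gaussian density twice gives $\gamma_y=-(\log g_y)''$.

**One-bit compressed sensing.** Put $a=(1+\sigma_0^2)^{1/2}$. Then $g_y(u)=\Phi(yu/a)$, so $\gamma_y(u)=r'(-yu/a)/a^2$ and $\lambda=\sqrt{2/\pi}/a$. The function $r'=r\cdot(r-x)$ is increasing, with values in $(0,1)$ (Sampford, 1953). Hence $\Gamma(h)=r'(h/a)/a^2$, which gives the formula. We have $r'(0)=2/\pi$. The expansion $r(x)=x+x^{-1}-2x^{-3}+O(x^{-5})$ gives $1-r'(x)\sim x^{-2}$ as $x\to\infty$.

**Logistic regression.** The logarithm of $(1+e^{\pm z})^{-1}$ has second derivative at least $-1/4$. Sums of log-convex functions are log-convex, so $\ell_y(z)e^{z^2/8}$ is log-convex. The location Fisher information of $\nu_{y,u,1}$ is therefore at most $5/4$. By the Cramér–Rao inequality its variance is at least $4/5$. Thus $\Gamma(\infty)\le1/5$.

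The laws $\nu_{1,u,1}$ form an exponential family in $u$. By (3.1), $-\gamma_1'(0)$ is the third cumulant of $\nu_{1,0,1}$, which equals $\mu_3-3\mu_1+2\mu_1^3$. With $q=1-2p_{\rm e}$, this has the form $q(A+Bq^2)$ with $B>0$, so it vanishes for at most one $q>0$. Whenever it is nonzero, $\Gamma(h)>\gamma_1(0)=\Gamma(0)$ for all $h>0$. ∎

### 4.2 Proof of Theorem 3.5

The algorithm commutes with rotations, so its error does not depend on $\beta^*$. Put $H=\lambda\sqrt{2\kappa}$.

**The pilot.** Write $w_0=\xi_0\beta^*+g$ as in (3.2), and let $t=\langle v,\beta^*\rangle=\xi_0/\|w_0\|$. Since $|I_0|\sim n=o(p)$,
$$t=(1+o_P(1))\lambda\sqrt{n/p},\qquad tK=H+o_P(1).\tag{4.1}$$
Moreover, $\hat t^2-t^2=(\|g\|^2-p)/\|w_0\|^2=O_P(p^{-1/2})$. Hence
$$\hat t-t=O_P(\sqrt{L/p})=o_P(m^{-1/2}).\tag{4.2}$$

Condition on the samples in $I_0$, and put $\theta=(\beta^*-tv)/\sqrt{1-t^2}$. Each projected covariate has the form $z_i\theta+g_i$, where $g_i$ is standard Gaussian on $\{v,\theta\}^\perp$ and independent of $(c_i,z_i,y_i)$. The variables $c_i,z_i$ are independent standard normals, and
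$$\mathbb P(y_i=y\mid c_i,z_i)=\ell_y\big(tc_i+\sqrt{1-t^2}\,z_i\big).$$

Thus (3.2) applies in $v^\perp$, with direction $\theta$ and correlation $\lambda\sqrt{1-t^2}$. The numbers $\xi_j=\langle w_j,\theta\rangle$, $j=1,2$, are of order $\sqrt{n/L}\asymp\sqrt p/L$, and they differ by $O_P(1)$. Also $\hat\xi^2-\xi_1^2=O_P(\sqrt p)$. As $mL^4/p\le L^4e^{-L}\to0$, we obtain
$$m/\hat\xi^2=o_P(1),\qquad \xi_j/\hat\xi-1=O_P(L^2/\sqrt p)=o_P(m^{-1/2})\quad(j=1,2).\tag{4.3}$$

**The cells.** By (4.1), we may assume that $0<t\le1/2$ and $tK\le H+1$. By (F), each cell then has probability at least $ce^{-K^2/2}\ge cL^8m/n$. Its expected size in $I_3$, or in $I_4$, is at least $cmL^7$. By Chernoff's bound, with probability $1-o(1)$ all $4K$ cells have at least $2N$ members in both sets. We may therefore extend $I_3$ and $I_4$ to infinite independent sequences, at a cost of $o(1)$ in total variation. The first $2N$ members of a cell are then i.i.d.

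Within the cell $(y,k)$, the law of $z_i$ is a mixture, over $c\in[k,k+1)$, of the laws of
$$(V-tc)/\sqrt{1-t^2},\qquad V\sim\nu_{y,\,tc,\,1-t^2}.$$
Denote its variance by $1-\gamma_{y,k}$. By (F), its fourth moment is bounded uniformly over the cells. By (F) and (3.1), $\gamma_{y,k}-\gamma_y(tk)\to0$ uniformly as $t\to0$. The points $tk$ form a grid whose mesh tends to zero and whose endpoints tend to $\pm H$. Hence
$$\max_{y,k}\gamma_{y,k}=\Gamma(H)+o_P(1).\tag{4.4}$$

Given $w_1$, the variable $\langle d_j,w_1\rangle^2$ has mean $\|w_1\|^2-\gamma_{y,k}\xi_1^2$ and variance at most $C\|w_1\|^4$. Also $\|w_1\|^2/\hat\xi^2=O_P(L^2)$. Chebyshev's inequality, a union bound over the cells, and (4.3) give
$$\max_{y,k}|\hat\gamma_{y,k}-\gamma_{y,k}|=O_P\big(L^2\sqrt{K/N}\big)+o_P(m^{-1/2})=o_P(m^{-1/2}).\tag{4.5}$$
By (4.4) and (4.5), $\hat\gamma\to\Gamma(H)\in(0,1)$ in probability.

**Rotation and lifting.** The chosen cell does not depend on $I_4$. So $\zeta=D\theta$ satisfies
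$$\|\zeta\|^2/N=1-\hat\gamma+O_P(N^{-1/2})+o_P(m^{-1/2}).$$
Together with (4.3), this proves (3.3) in probability.

Condition on the samples in $I_0,I_1,I_3$ and on $(\zeta,\xi_2)$. The components of $w_2$ and of the rows of $D$ in $\{v,\theta\}^\perp$ remain independent standard Gaussians. Apply Lemma 3.3 with $E=v^\perp$. At a cost of $o_P(1)$ in conditional total variation, we may replace $(y',X')$ by exact linear samples with parameter $\theta$ and noise variance $1/\hat\gamma-1$.

Since $1/\hat\gamma-1\to\sigma_*^2(\kappa)<\sigma^2$, Step 5 is defined with probability $1-o(1)$. It maps the exact samples to the law $Q_{\sigma,\tilde\beta}^{\otimes m}$, where $\tilde\beta=\hat tv+\sqrt{1-\hat t^2}\,\theta$. By (4.2),
$$\mathrm{KL}\big(Q_{\sigma,\tilde\beta}^{\otimes m}\,\big\|\,Q_{\sigma,\beta^*}^{\otimes m}\big)=\frac{m\|\tilde\beta-\beta^*\|^2}{2\sigma^2}=o_P(1).$$
The conditional law of the output is thus within $o_P(1)$ of $Q_{\sigma,\beta^*}^{\otimes m}$. Averaging over the conditioning completes the proof. ∎

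### 4.3 Proof of Theorem 3.6

Linear samples reveal $m$ orthonormal directions along which $\sqrt p\,\beta^*$ can be predicted with mean squared error $v_\sigma:=\sigma^2/(1+\sigma^2)$. We show that the one-bit samples reveal no such directions. We treat case (a) first, and case (b) at the end.

Additional samples cannot increase $\delta$, and $\sigma_*$ is continuous. After increasing $\kappa$ slightly and enlarging $n$, we may therefore assume (3.4). In particular, $\log p=o(n)$. Put $H=\lambda\sqrt{2\kappa}$, and fix $H_1>H$ such that
$$v_1:=1-\Gamma(H_1)>v_\sigma .$$

**A test statistic.** Draw $\beta$ uniformly from the sphere. Let $\mathcal D=(X,y)$ be the input, where now $X\in\mathbb R^{n\times p}$. From the output $(\tilde y,\tilde X)$ of an arbitrary dequantizer, form
$$W=(\tilde X\tilde X^\top)^{-1/2}\tilde X,\qquad q=\frac{\tilde y}{1+\sigma^2},\qquad S=\frac1m\big\|\sqrt p\,W\beta-q\big\|^2 .$$
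The matrix $W$ has orthonormal rows. If $\tilde X$ is rank deficient, let $W$ be any fixed matrix with orthonormal rows.

Under the target law, $\tilde X\beta-q\sim\mathcal N(0,v_\sigma I_m)$ and $\|\tilde X\tilde X^\top/p-I_m\|=o_P(1)$. Hence, under the target law,
$$S=v_\sigma\chi^2_m/m+o_P(1).\tag{4.6}$$
The error of the dequantizer is at least the total variation distance between the target law of $S$ and its actual law. We now study the actual law.

**Passing to a Gaussian prior.** Suppose that $\beta$ has any spherically symmetric law, and that the labels follow (1.1) with $\beta$ in place of $\beta^*$. Let $\Pi$ project onto the row space of $X$. Use an orthonormal basis, depending only on $X$, whose first $n$ vectors span that space.

The triple $(y,W,q)$ depends on $\beta$ only through $\beta_1,\dots,\beta_n$. Given these coordinates, $(I-\Pi)\beta$ is spherically symmetric in the complement. So we may replace $W(I-\Pi)\beta$ by
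$$\big(W(I-\Pi)W^\top\big)^{1/2}(\beta_{n+1},\dots,\beta_{n+m})^\top$$
without changing the law of $S$. That law is therefore the image of the law of $n+m$ coordinates of $\beta$ under a Markov kernel that does not depend on the prior. Since $n+m=o(p)$, (DF) allows us to assume from now on, at a cost of $o(1)$, that
$$\beta\sim\mathcal N(0,I_p/p).$$

Put $z=X\beta$ and $R=XX^\top/p$, so that $z\sim\mathcal N(0,R)$ given $X$. As $\Pi\beta=X^\top R^{-1}z/p$,
$$\sqrt p\,W\beta=Az+g,\qquad A=WX^\top R^{-1}/\sqrt p,\qquad ARA^\top\preceq I_m.\tag{4.7}$$
Here $g\sim\mathcal N(0,I_m-ARA^\top)$ conditionally on $(\mathcal D,W,q,z)$.

**Decoupling.** Let $\epsilon=5\sqrt{n/p}$, $\tau=1-\epsilon$ and $\mathcal E=\{\|R-I_n\|\le\epsilon\}$. With probability at least $1-2e^{-n/2}$, all singular values of $X$ lie within $2\sqrt n$ of $\sqrt p$ (Davidson and Szarek, 2001). Thus $\mathbb P(\mathcal E^c)\le2e^{-n/2}$ eventually.

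On $\mathcal E$, enlarge the probability space so that, given $X$,
$$z=u+\sqrt\tau\,e,\qquad u\sim\mathcal N(0,R-\tau I_n)\ \text{ and }\ e\sim\mathcal N(0,I_n)\ \text{ independent}.$$
To do so, draw $u$ from its conditional law given $(X,z)$, using fresh randomness. Off $\mathcal E$, put $u=0$. By Bayes' rule, on $\mathcal E$,
$$\text{given }(\mathcal D,W,q,u),\text{ the }z_i\text{ are independent with laws }\nu_{y_i,u_i,\tau}.\tag{4.8}$$

We need to show that the dequantizer cannot concentrate on coordinates with $|u_i|>H_1$. This takes two lemmas. Let $b_y$ be the mean of $\nu_{y,0,1}$, namely $b_y=y\mu_1/(1+y\mu_0)$. Under (1.1), $\mathbb E b_Y^2=\lambda^2$. Put $b=(b_{y_i})_{i\le n}$ and $T=X^\top b/p$.

**Lemma 4.1.** For each $\eta>0$ there is $c>0$ such that eventually, with probability at least $1-e^{-cn}$, all of the following hold:

(i) $\|T\|\le(1+\eta)\lambda\sqrt{n/p}$;

(ii) $\mathbb E\big[\,\big|\|\beta-T\|-1\big|\ \big|\ \mathcal D\big]\le\eta$;

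(iii) $\sup_{\|w\|=1}\mathbb E\big[\,|\langle w,\beta-T\rangle|\ \big|\ \mathcal D\big]\le\eta\sqrt{n/p}$.

*Proof.* Call an event *likely* if its complement eventually has probability at most $e^{-cn}$, for some $c>0$.

(i) Given $\beta$, the labels are i.i.d., and their law is continuous in $\|\beta\|$ by (F). The norm $\|\beta\|$ is likely to lie in any fixed neighborhood of $1$. By Hoeffding's inequality, $\|b\|^2\le(1+\eta)\lambda^2n$ is likely. Now use $\|T\|^2=b^\top Rb/p$ on $\mathcal E$.

(iii) Let $w=w(\mathcal D)$ be a measurable maximizer, and put $a=R^{-1}Xw/\sqrt p$. As in (4.7),
$$\sqrt p\,\langle w,\beta-T\rangle=\langle a,z-b\rangle+\langle(I_n-R)a,b\rangle+g',$$
where $a^\top Ra\le1$ and $g'$ is conditionally centered Gaussian with variance at most one. On $\mathcal E$ we have $\|a\|\le2$, and the middle term is $O(\epsilon\sqrt n)$. Fix $\eta_1>0$. The event $|g'|\le\eta_1\sqrt n$ is likely.

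Let $J_0=\{i:|u_i|>\epsilon^{1/4}\}$. Since $\|R-\tau I_n\|\le2\epsilon$, it is likely that $\|u\|^2\le4\epsilon n$, in which case $|J_0|\le4\sqrt\epsilon\,n$. There are $e^{o(n)}$ index sets of at most that size. For each fixed such set $J$, on $\mathcal E$,
$$\mathbb P\big(\|z_J\|^2>\eta_1^2n\mid X\big)\le2^{|J|/2}e^{-\eta_1^2n/8}.$$
So it is likely that $\big|\sum_{i\in J_0}a_i(z_i-b_{y_i})\big|\le3\eta_1\sqrt n$.

By (4.8) and (F), the $z_i$ with $i\notin J_0$ are conditionally independent and uniformly sub-Gaussian, with means $b_{y_i}+o(1)$ uniformly in $i$. So it is likely that $\big|\sum_{i\notin J_0}a_i(z_i-b_{y_i})\big|\le\eta_1\sqrt n$.

Taking $\eta_1=\eta/12$, we find that $V:=|\langle w,\beta-T\rangle|$ is likely to be at most $x:=\frac\eta2\sqrt{n/p}$. Also $\mathbb EV^2\le\mathbb E\|\beta-T\|^2\le C$. The Markov and Cauchy–Schwarz inequalities give
$$\mathbb P\big(\mathbb E[V\mid\mathcal D]>2x\big)\le x^{-1}\mathbb E[V\mathbf 1_{V>x}]\le Cx^{-1}e^{-cn/2}.$$
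This proves (iii), because $\log p=o(n)$.

(ii) By (i), the variable $V=\big|\|\beta-T\|-1\big|$ is likely to be at most $x=\eta/2$. Apply the last display again. ∎

**Lemma 4.2.** For each $\eta>0$, the expected number of indices $i$ with $\mathbb P(|u_i|>H_1\mid\mathcal D)>\eta$ is $o(m)$.

*Proof.* Call an event *rare* if its probability is $o(m/n)=o(e^{-L})$. Events of probability at most $e^{-cn}$, including $\mathcal E^c$, are rare. By symmetry, it suffices to show that the event in the statement is rare for a fixed $i$.

Let $\pi$ be the posterior of $\beta$ given all samples except the $i$th, and let $T_{-i}$ be the corresponding vector $T$. Lemma 4.1 applies to these $n-1$ samples. The covariate $x_i$ is independent of them and of $\beta$, so $\pi$ is also the law of $\beta$ given $(X,y_{-i})$.

Fix $H_0\in(H,H_1)$, and put $h=\langle x_i,T_{-i}\rangle$. Conditionally on the other samples, $h\sim\mathcal N(0,\|T_{-i}\|^2)$. We have $H_0^2p/(2\lambda^2n)\sim(H_0/H)^2L$. So Lemma 4.1(i) gives
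$$\mathbb P(|h|>H_0)\le e^{-cn}+2e^{-(1+c)L},\tag{4.9}$$
and the event $|h|>H_0$ is rare.

Next we show that $u_i$ concentrates around $h$. Put $\Omega=2/(H_1-H_0)$. For $|\omega|\le\Omega$, define
$$G_\omega(x)=\int e^{\mathrm i\omega\langle x,\beta-T_{-i}\rangle}\,\pi(d\beta).$$
Suppose that Lemma 4.1(ii) and (iii) hold for $\pi$ with parameter $\eta_1$. By (iii), $G_\omega$ is Lipschitz with constant $\Omega\eta_1\sqrt{n/p}$. Its Gaussian mean is $\int e^{-\omega^2\|\beta-T_{-i}\|^2/2}\pi(d\beta)$, which by (ii) is within $\Omega\eta_1$ of $e^{-\omega^2/2}$. Gaussian concentration, applied to the real and imaginary parts, gives
$$\mathbb P\big(|G_\omega(x_i)-e^{-\omega^2/2}|>s+\Omega\eta_1\big)\le e^{-cn}+4\exp\Big(-\frac{s^2p}{4\Omega^2\eta_1^2n}\Big).$$
Here $p/n\sim L/\kappa$, and $\eta_1$ is arbitrary. So any fixed deviation of $G_\omega(x_i)$ from $e^{-\omega^2/2}$ is rare, with a probability bound that is uniform in $|\omega|\le\Omega$.

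Let $\psi$ be the characteristic function of $u_i-h$ given $(X,y_{-i})$. On $\mathcal E$ and under this conditioning, $e_i$ is still standard normal and independent of $u_i$. Since $\langle x_i,\beta-T_{-i}\rangle=u_i-h+\sqrt\tau e_i$,
$$G_\omega(x_i)=e^{-\tau\omega^2/2}\psi(\omega).$$
Fix $\eta_2\in(0,1/8)$. As $\tau\to1$, the event $|1-\psi(\omega)|>\eta_2$ is rare, again uniformly in $|\omega|\le\Omega$. By Fubini's theorem and Markov's inequality, outside a rare event the set of such $\omega$ has Lebesgue measure at most $\eta_2\Omega$. Outside a rare event, (4.9) and the truncation inequality for characteristic functions now give
$$\mathbb P(|u_i|>H_1\mid X,y_{-i})\le\mathbb P\big(|u_i-h|>2/\Omega\mid X,y_{-i}\big)\le\frac1\Omega\int_{-\Omega}^{\Omega}|1-\psi(\omega)|\,d\omega\le4\eta_2 .$$

Finally, observing $y_i$ reweights the law of $u_i$ by $\mathbb E_Z\,\ell_{y_i}(u_i+\sqrt\tau Z)$. This weight is at most one everywhere. By (F), it is at least some $c_0>0$ on $[-H_1,H_1]$. Thus $\mathbb P(|u_i|>H_1\mid\mathcal D)\le8\eta_2/c_0$ outside a rare event. Take $\eta_2<c_0\eta/8$. ∎

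**The remaining variance.** We work on $\mathcal E$. Let $A_i$ be the $i$th column of $A$, and let $J=\{i:|u_i|>H_1\}$. By (4.7), $AA^\top\preceq2I_m$. Hence $\|A_i\|^2\le2$ and $\sum_i\|A_i\|^2\le2m$. The matrix $A$ is conditionally independent of $u$ given $\mathcal D$. So Lemma 4.2 bounds the expectation of $\sum_{i\in J}\|A_i\|^2$ by $2\eta m+o(m)$, for every $\eta>0$. That is,
$$\sum_{i\in J}\|A_i\|^2=o_P(m).\tag{4.10}$$

Condition on $\mathcal G=(\mathcal D,W,q,u,z_J)$. By (4.8), (F) and (3.1), the $z_i$ with $i\notin J$ are independent. Their variances lie in $[v_1-o(1),C]$, and their fourth central moments are bounded. By (4.7), the vector $\rho=\sqrt p\,W\beta-q$ has conditional covariance
$$\Sigma=\sum_{i\notin J}\operatorname{Var}(z_i\mid\mathcal G)\,A_iA_i^\top+I_m-ARA^\top .$$
Thus $\|\Sigma\|\le C$. Using $v_1\le1$, $\|R-I_n\|\le\epsilon$ and (4.10), we get
$$\operatorname{tr}\Sigma\ge(v_1-o(1))\Big(\sum_{i\notin J}\|A_i\|^2+m-\operatorname{tr}(ARA^\top)\Big)\ge(v_1-o_P(1))\,m .$$

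Write $\bar\rho=\mathbb E[\rho\mid\mathcal G]$ and $\bar S=\mathbb E[S\mid\mathcal G]=(\|\bar\rho\|^2+\operatorname{tr}\Sigma)/m$. The vector $\rho-\bar\rho$ is a linear image of independent standardized variables with bounded fourth moments. Therefore $\operatorname{Var}(\|\rho\|^2\mid\mathcal G)\le C(\bar\rho^\top\Sigma\bar\rho+\operatorname{tr}\Sigma^2)$. It follows that, for a constant $C_0$,
$$\bar S\ge v_1-o_P(1),\qquad \operatorname{Var}(S\mid\mathcal G)\le C_0\bar S/m.\tag{4.11}$$

**Conclusion.** If $m\to\infty$, then (4.11) and Chebyshev's inequality give $S\ge v_1-o_P(1)$. Under the target law, (4.6) gives $S\to v_\sigma<v_1$ in probability. Hence $\delta(n,m)\to1$.

For general $m$, fix $M\ge\max\{8,16C_0\}$ so large that $v_2:=v_1(1-C_0/(2M))>v_\sigma$. There are two cases.

* If $\bar S\le M/2$, then $(S-M)_+\le(S-\bar S)^2/(2M)$. So $\mathbb E[\min(S,M)\mid\mathcal G]\ge\bar S\,(1-C_0/(2M))$.
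* If $\bar S>M/2$, then $\mathbb P(S<\bar S/2\mid\mathcal G)\le8C_0/M\le1/2$. So $\mathbb E[\min(S,M)\mid\mathcal G]\ge M/8\ge1$.

Thus $\mathbb E\min(S,M)\ge v_2-o(1)$. Under the target law this expectation is at most $v_\sigma+o(1)$. We conclude that
$$\liminf\delta(n,m)\ge(v_2-v_\sigma)/M>0 .$$

**Case (b).** Enlarge $n$, if necessary, so that $n\to\infty$ while $n=o(p)$. The functions $\ell_y$ are now bounded below. Hence the fourth moments of $\nu_{y,u,\tau}$ about $u$ are bounded, and $\operatorname{Var}(\nu_{y,u,\tau})\to1-\gamma_y(u)$ as $\tau\to1$, both uniformly in $u\in\mathbb R$. The same argument then applies with $v_1=1-\Gamma(\infty)$ and $J=\emptyset$. Lemmas 4.1 and 4.2 are not needed. ∎

## References

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276.

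Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. *COLT*.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.

Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.

Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.* 23.

Fithian, W. and Hastie, T. (2014). Local case-control sampling: efficient subsampling in imbalanced data sets. *Ann. Statist.* 42.

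Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields* 111.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Lou, M., Bresler, G. and Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

Mézard, M. (1989). The space of interactions in neural networks: Gardner's computation with the cavity method. *J. Phys. A* 22.

Plan, Y. and Vershynin, R. (2016). The generalized Lasso with non-linear observations. *IEEE Trans. Inform. Theory* 62.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24.

Sudakov, V. N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.* 19.

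Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2015). LASSO with non-linear measurements is equivalent to one with linear measurements. *NIPS*.

Yi, X., Wang, Z., Caramanis, C. and Liu, H. (2015). Optimal linear estimation under unknown nonlinear transform. arXiv:1505.03257.
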